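\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[toc,page]{appendix}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand\cC{\mathcal C}
\newcommand\cS{\mathcal S}
\newcommand\cV{\mathcal V}
\newcommand\RR{\mathbb R}
\newcommand\TT{\mathbb T}
\newcommand\tm{\tilde m}
\newcommand\tv{\tilde v}
\newcommand\tw{\tilde w}
\newcommand\tJ{\tilde J}
\newcommand\tK{\tilde K}
\newcommand\trho{\tilde\rho}
\DeclareMathOperator{\Div}{div}

\title{The Worst Case Price of Anarchy for Mean Field Games\\ with Isotropic Local Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games with one population and non-negative costs, in which a player is affected by the density and the velocity of the crowd at her own position. Consider any class of smooth isotropic Lagrangians, convex in the player's velocity, for which outrunning the crowd is costly. We prove that the worst price of anarchy among all games built from this class, with weights and state costs depending on time and space, is the best constant in a pointwise inequality. In particular, it does not depend on the dimension. For the congestion model of Lions, where moving at velocity $z$ through a density $m$ costs $m^a|z|^2/2$, we compute it in closed form. It equals $4/3$ for $a=1/2$, equals $4$ for $a=1$, and is infinite for every $a>1$. For this model the weights can be taken constant when $a\neq1$ and the dimension is at least two. The formula extends to local linear quadratic interactions through the controls.
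\end{abstract}

\section{\textbf{Introduction}}\label{se:introduction}
Koutsoupias and Papadimitriou \cite{KP} proposed to measure the inefficiency of a game by comparing its worst equilibrium with a social optimum. This ratio, the price of anarchy, owes much of its influence to two theorems on nonatomic routing. With affine latencies it never exceeds $4/3$ \cite{RT}, and for a general class of latencies its worst value is determined by the class alone, regardless of the network \cite{R03}.

For mean field games \cite{HMC}\cite{LL}, the inefficiency of equilibria was observed numerically in \cite{BT} and, for a model with congestion, by Achdou and Lauri\`ere \cite{AL15}. Carmona, Graves and Tan \cite{CGT} defined the price of anarchy for extended mean field games, where the players also interact through their controls. They computed it for scalar linear quadratic models, characterized when it equals one, and showed that an interaction in the drift can make it arbitrarily large. Cardaliaguet and Rainer \cite{CR} estimated the difference between the two social costs in nonlinear models. As they point out, their constants depend on the regularity of the data, unlike the universal bounds known for routing. Ways of passing between equilibrium and optimum are studied in \cite{CDDL}, and Courcoubetis and Dimakis \cite{CD} obtain the constant $2$ for stationary finite state games with congested sojourn times. We know of no sharp universal bound for controlled diffusions whose cost of motion, or whose drift, depends on the surrounding crowd.

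The goal of this paper is to prove analogues of the two routing theorems for such games. The main example is the congestion model of Lions \cite{Lions}\cite{AP}:
\begin{equation}\label{eq:lions}
-\partial_tu-\nu\Delta u+\frac{|\nabla u|^2}{2c\,m^a}=V,\qquad
\partial_tm-\nu\Delta m-\Div\Big(\frac{m^{1-a}}{c}\nabla u\Big)=0,
\end{equation}
with $u(T,\cdot)=g$ and $m(0,\cdot)=m_0$. Here a player moving at velocity $z$ pays $\frac12c\,m^a|z|^2+V$ per unit of time. We show that, in every dimension $d$, the supremum of the price of anarchy over $T$, $\nu>0$, $m_0$, $c(t,x)>0$, $V(t,x)\geq0$ and $g(x)\geq0$ is:
\begin{equation}\label{eq:headline}
\begin{cases}
\big[1-a(1-a)^{(1-a)/a}\big]^{-1} & \text{if } 0<a\leq a_*,\\[3pt]
(1+a)^{1+a}(1-a)^{1-a} & \text{if } a_*\leq a\leq1,\\[3pt]
+\infty & \text{if } a>1,
\end{cases}
\end{equation}
where $a_*\approx0.691$ is the root in $(0,1)$ of $(1+a)^a(1-a)^{1-a}=1$. If $d\geq2$ and $a\neq1$, the supremum is the same with $c\equiv1$. The first line of (\ref{eq:headline}) is the routing constant for latencies of degree $a/(1-a)$. That constant diverges as $a\to1$, whereas the mean field game departs from it at $a_*$ and reaches the value $4$ at $a=1$.

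Our upper bound adapts known ideas: the variational inequality method of \cite{CSS}, and the smoothness and local smoothness arguments of \cite{R15}\cite{RS}. We apply them to the density and the flux of the population. Most of the work lies in showing that the resulting pointwise inequality loses nothing, although the equilibrium and the planner must start from the same distribution, conserve mass, and move in the same space. As in \cite{R15}\cite{RS}, we combine several extremal configurations. To realize them in a diffusion game, we place them one after another on a thin moving front.

We now describe the model. The state space is the torus $\TT^d=\RR^d/\mathbb Z^d$ and the horizon is $T>0$. A player using the feedback function $v$ has the dynamics:
\begin{equation*}
dX_t=v(t,X_t)dt+\sigma dW_t,\qquad \nu:=\sigma^2/2>0.
\end{equation*}
The initial density $m_0$ is bounded and bounded away from zero. Its integral is the size of the population, which we leave free, like the traffic rate in a routing game. We call \emph{flow} a pair $(m,v)$ such that $m>0$, the functions $m$, $1/m$ and $v$ are bounded and measurable, $t\mapsto m_t:=m(t,\cdot)$ is weakly continuous, and in the sense of distributions:
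\begin{equation}\label{eq:FP}
\partial_tm-\nu\Delta m+\Div(mv)=0,\qquad m(0,\cdot)=m_0.
\end{equation}
By the two-sided Gaussian bounds for diffusions with bounded drift \cite{Aronson}, every bounded feedback function generates a flow. Unbounded feedback functions are considered in Proposition \ref{prop:weak}.

\subsubsection*{\textbf{Cost Functionals}}
A \emph{Lagrangian} is a continuous function $L:\RR^d\times(0,\infty)\times\RR^d\to[0,\infty)$ which is convex and differentiable in its first argument $z$, with $\nabla_zL$ continuous. The number $L(z,m,v)$ is the cost of moving at velocity $z$ where the crowd has density $m$ and velocity $v$. Interactions in the drift are included whenever the control can be recovered from the velocity and the resulting cost is convex, as in section \ref{sub:models}.

Let $\cC$ be a set of Lagrangians. A game is \emph{of class} $\cC$ if its running and terminal costs are finite sums:
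\begin{equation*}
f(t,x,z,m,v)=\sum_ic_i(t,x)L_i(z,m,v)+V(t,x),\qquad
G(x,m)=\sum_ig_i(x)F_i(m)+g(x).
\end{equation*}
Here $L_i\in\cC$, the $F_i$ are members of $\cC$ that depend on $m$ only (there may be none), and $c_i$, $g_i$, $V$ and $g$ are bounded, measurable and non-negative. We call the $c_i$ \emph{weights}.

\subsubsection*{\textbf{Social Cost}}
Write $\iint$ for the integral over $[0,T]\times\TT^d$. The cost of following the flow $(n,z)$ while the crowd follows $(m,v)$ is, up to the constant factor $\int m_0$:
\begin{equation*}
\cS(n,z;m,v)=\iint n\,f(t,x,z,m,v)+\int_{\TT^d}n_T\,G(x,m_T).
\end{equation*}
The social cost of a flow is $SC(m,v):=\cS(m,v;m,v)$.

The rest of this section gives the definitions of \cite{CGT} in the present setting. Section \ref{sec:results} contains the general result, Theorem \ref{thm:main}, the closed formula, Theorem \ref{thm:power}, and the case of constant weights, Theorem \ref{thm:constant}. Section \ref{sec:conclusion} lists what remains open.

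\subsection{\textbf{Nash Equilibrium}}
A flow $(m,v)$ is an \emph{equilibrium} if $SC(m,v)\leq\cS(n,z;m,v)$ for every flow $(n,z)$. We recognize equilibria by the usual verification argument.

\begin{lemma}\label{lem:verif}
Let $(m,v)$ be a flow, and let $u\in C^{1,2}([0,T]\times\TT^d)$ satisfy:
\begin{equation}\label{eq:HJB}
\nabla u=-\nabla_zf(t,x,v,m,v),\qquad
-\partial_tu-\nu\Delta u-v\cdot\nabla u=f(t,x,v,m,v),\qquad
u(T,x)=G(x,m_T).
\end{equation}
Then $(m,v)$ is an equilibrium and $SC(m,v)=\int u(0,\cdot)\,m_0$.
\end{lemma}
\begin{proof}
By convexity and the first identity, $z\mapsto f(t,x,z,m,v)+z\cdot\nabla u$ is minimal at $z=v$. Hence $f(t,x,z,m,v)\geq-\partial_tu-\nu\Delta u-z\cdot\nabla u$. Testing the equation of a flow $(n,z)$ against $u$ gives $\cS(n,z;m,v)\geq\int u(0,\cdot)\,m_0$, with equality for $(n,z)=(m,v)$.
\end{proof}

We call such a function $u$ a \emph{value function}. In particular, every classical solution of (\ref{eq:lions}) with $m>0$ provides an equilibrium.

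\subsection{\textbf{Centralized Control}}
The planner selects one feedback function for the whole population and takes its effect on the crowd into account. The value of this control problem of McKean-Vlasov type is:
\begin{equation*}
SC^{MKV}=\inf\{SC(\tm,\tv):\ (\tm,\tv)\text{ is a flow}\}.
\end{equation*}
We never need the infimum to be attained.

\subsection{\textbf{Price of Anarchy}}
The price of anarchy of a game is the supremum of $SC(m,v)/SC^{MKV}$ over its equilibria. We are interested in its worst value over a class. Let $PoA(\cC)$ be the smallest $K\geq1$ such that:
\begin{equation*}
SC(m,v)\leq K\cdot SC^{MKV}
\end{equation*}
for every equilibrium of every game of class $\cC$, for all $T$, $\sigma>0$ and $m_0$. We set $PoA(\cC)=\infty$ if there is no such $K$.

\section{\textbf{Price of Anarchy for Local Extended Mean Field Games}}\label{sec:results}
Two functions derived from a Lagrangian determine the answer. They are the cost of moving with the crowd and the private marginal cost of departing from it:
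\begin{equation*}
\ell(m,v):=L(v,m,v),\qquad \pi(m,v):=\nabla_zL(v,m,v).
\end{equation*}
A pair $(\Lambda,\theta)\in[1,\infty)\times[0,1)$ is \emph{admissible} for $\cC$ if, for all $L\in\cC$, $m,\tm>0$ and $v,\tv\in\RR^d$:
\begin{equation}\label{eq:local}
\tm\big[\ell(m,v)+\pi(m,v)\cdot(\tv-v)\big]\leq\Lambda\,\tm\,\ell(\tm,\tv)+\theta\,m\,\ell(m,v).
\end{equation}
With the convention $\inf\emptyset=\infty$, we define:
\begin{equation*}
\Gamma(\cC):=\inf\Big\{\frac{\Lambda}{1-\theta}:\ (\Lambda,\theta)\text{ is admissible for }\cC\Big\}.
\end{equation*}

\subsection{\textbf{Isotropic Models}}\label{sub:models}
A Lagrangian is \emph{isotropic} if $L(Oz,m,Ov)=L(z,m,v)$ for every orthogonal matrix $O$. Then $\ell$ depends on $v$ only through $|v|$, and $\pi(m,v)$ is parallel to $v$. For a scalar $v>0$, we write $\ell(m,v)$ and $\pi(m,v)$ for the \emph{profiles} $\ell(m,ve_1)$ and $e_1\cdot\pi(m,ve_1)$, where $e_1$ is the first coordinate vector.

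\begin{assumption}\label{assumption}
Every $L\in\cC$ is isotropic, and its profiles are $C^\infty$ on $(0,\infty)^2$ with $\pi\geq0$. Moreover, some $L_0\in\cC$ has $\pi_0>0$ on $(0,\infty)^2$.
\end{assumption}

Under Assumption \ref{assumption}, it suffices to check (\ref{eq:local}) for the profiles, with scalars $v,\tv>0$. Indeed, by continuity we may suppose that $v,\tv\neq0$. Replacing $\tv$ by $|\tv|v/|v|$ then leaves the right side unchanged and does not decrease the left side.

A \emph{power Lagrangian} is an isotropic Lagrangian of the form $L(z,m,v)=m^aQ(z,v)$, where $a\geq0$, the function $Q$ is positively homogeneous of degree $q>1$, and $e_1\cdot\nabla_zQ(e_1,e_1)>0$. The last condition forces $Q(e_1,e_1)>0$, because $Q\geq0$. The ratio of the social to the private marginal cost of speed is:
\begin{equation*}
\lambda:=\frac{q\,Q(e_1,e_1)}{e_1\cdot\nabla_zQ(e_1,e_1)}>0.
\end{equation*}
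The model (\ref{eq:lions}) has $q=2$ and $\lambda=1$.

For a second example, we localize the interaction through the controls in \cite{CGT}. Let $\alpha$ be the control of a player and $\bar\alpha$ the control of the crowd at her position. Take the drift and the cost:
\begin{equation*}
z=b_2\alpha+\bar b_2\bar\alpha,\qquad \tfrac12m^a\big[r|\alpha|^2+\bar r|\alpha-\bar s\bar\alpha|^2\big],
\end{equation*}
where $r,\bar r\geq0$ and the numbers $b_2$, $b_2+\bar b_2$ and $r+\bar r(1-\bar s)$ are positive. Substituting $\bar\alpha=v/(b_2+\bar b_2)$ and $\alpha=(z-\bar b_2\bar\alpha)/b_2$ gives a power Lagrangian with $q=2$ and:
\begin{equation}\label{eq:lambda}
\lambda=\frac{b_2}{b_2+\bar b_2}\cdot\frac{r+\bar r(1-\bar s)^2}{r+\bar r(1-\bar s)}.
\end{equation}
This is the parameter called $\lambda$ in \cite{CGT}. The same Lagrangian arises if the factor $m^a$ is removed from the cost and the drift is multiplied by $m^{-a/2}$.

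\subsection{\textbf{Theoretical Results for General Classes}}
We begin with the upper bound, which does not use Assumption \ref{assumption}.

\begin{proposition}\label{prop:upper}
For every set $\cC$ of Lagrangians, $PoA(\cC)\leq\Gamma(\cC)$.
\end{proposition}
\begin{proof}
Let $(\Lambda,\theta)$ be admissible, let $(m,v)$ be an equilibrium, and let $(\tm,\tv)$ be any flow. Equation (\ref{eq:FP}) is linear in $(m,mv)$. So for $\epsilon\in[0,1]$ we obtain a flow by setting:
\begin{equation}\label{eq:mix}
n:=(1-\epsilon)m+\epsilon\tm,\qquad z:=\frac{(1-\epsilon)mv+\epsilon\tm\tv}{n}=v+\frac{\epsilon\tm}{n}(\tv-v).
\end{equation}
The function $\epsilon\mapsto\cS(n,z;m,v)$ is minimal at $\epsilon=0$. All arguments of the Lagrangians stay in a compact set, so we may differentiate under the integral. Writing $f$ and $\nabla_zf$ for their values at $(t,x,v,m,v)$, the non-negativity of the right derivative at $0$ reads:
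\begin{equation*}
SC(m,v)\leq\iint\tm\big[f+\nabla_zf\cdot(\tv-v)\big]+\int_{\TT^d}\tm_T\,G(x,m_T).
\end{equation*}
Inequality (\ref{eq:local}) is preserved by non-negative linear combinations. It also holds for $L\equiv1$, since $\Lambda\geq1$ and $\theta\geq0$. It therefore applies to $f$ and $G$ at each point, and gives $SC(m,v)\leq\Lambda\,SC(\tm,\tv)+\theta\,SC(m,v)$. It remains to optimize over $(\tm,\tv)$ and $(\Lambda,\theta)$.
\end{proof}

\begin{remark}
In the usual smoothness argument the deviating player copies the planner, which is the case $\epsilon=1$. Pointwise, this requires $\tm L(\tv,m,v)\leq\Lambda\tm\ell(\tm,\tv)+\theta m\ell(m,v)$. For $L=m^a|z|^2$ with $a>0$, this fails for every $\Lambda$, as one sees by taking $v=0$ and $m\to\infty$: a crowd at rest obstructs others and pays nothing. The tangent in (\ref{eq:local}) avoids this difficulty.
\end{remark}

Without interaction through the controls, neither bounds on the flows nor noise are needed. A \emph{weak flow} is a weakly continuous solution of (\ref{eq:FP}) such that $0\leq m_t\in L^1(\TT^d)$ for every $t$ and $\iint m|v|<\infty$.

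\begin{proposition}\label{prop:weak}
Suppose that $\Gamma(\cC)<\infty$, and that the members of $\cC$ do not depend on $v$ and extend continuously to $m=0$. Let $\sigma\geq0$ and $0\leq m_0\in L^1(\TT^d)$, and use weak flows in the definitions of equilibrium and of $SC^{MKV}$. Then, in a game of class $\cC$, every equilibrium with finite social cost satisfies $SC(m,v)\leq\Gamma(\cC)\,SC^{MKV}$.
\end{proposition}
\begin{proof}
Let $(\Lambda,\theta)$ be admissible and $0<\epsilon<1/2$. For $m,\tm>0$, define $n$ and $z$ by (\ref{eq:mix}), so that $\epsilon\tm(\tv-z)=(1-\epsilon)m(z-v)$. Apply (\ref{eq:local}) with $z$ in place of $v$ and multiply by $\epsilon$:
\begin{equation*}
\epsilon\tm L(z,m)+(1-\epsilon)m\,\nabla_zL(z,m)\cdot(z-v)\leq\epsilon\Lambda\tm L(\tv,\tm)+\epsilon\theta mL(z,m).
\end{equation*}
Convexity gives $\nabla_zL(z,m)\cdot(z-v)\geq L(z,m)-L(v,m)$. Since $m\leq n/(1-\epsilon)$, we get:
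\begin{equation*}
\Big(1-\frac{\epsilon\theta}{1-\epsilon}\Big)\,nL(z,m)\leq(1-\epsilon)\,mL(v,m)+\epsilon\Lambda\,\tm L(\tv,\tm).
\end{equation*}
This extends by continuity to the case where one of $m,\tm$ vanishes, and is trivial if both do. We apply it to $f$ and $G$, for an equilibrium $(m,v)$ and any weak flow $(\tm,\tv)$. After integrating and using $SC(m,v)\leq\cS(n,z;m,v)$, we find:
\begin{equation*}
\Big(1-\frac{\theta}{1-\epsilon}\Big)SC(m,v)\leq\Lambda\,SC(\tm,\tv).
\end{equation*}
Letting $\epsilon\to0$ concludes the proof.
\end{proof}

We turn to the lower bound, under Assumption \ref{assumption}. A \emph{configuration} is a tuple $\omega=(L,m,v,\tm,\tv)$, where $m,v,\tm,\tv$ are positive numbers and $L=\sum_ik_iL_i$ is a finite combination of members of $\cC$ with $k_i\geq0$ and $k_0>0$. Then $\pi(m,v)>0$, and we set:
\begin{equation}\label{eq:front}
s:=v-\frac{\ell(m,v)}{\pi(m,v)},\qquad J:=m(v-s),\qquad \tJ:=\tm(\tv-s),\qquad \tK:=\frac{\tm\,\ell(\tm,\tv)}{\pi(m,v)}.
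\end{equation}
After division by $\pi(m,v)$, inequality (\ref{eq:local}) becomes $\tJ\leq\Lambda\tK+\theta J$.

The construction will give these numbers the following meaning. A front travels at speed $s$, and crossing it costs one unit in equilibrium. The equilibrium sends mass across it at rate $J$. The planner does so at rate $\tJ$, and pays $\tK$ per unit of time.

\begin{lemma}\label{lem:dual}
Suppose Assumption \ref{assumption} holds and $1<\gamma<\Gamma(\cC)$. There are finitely many configurations $\omega_j$ with $\tJ(\omega_j)>0$, and numbers $\tau_j>0$, such that the sums $J_*=\sum_j\tau_jJ(\omega_j)$, $\tJ_*=\sum_j\tau_j\tJ(\omega_j)$ and $\tK_*=\sum_j\tau_j\tK(\omega_j)$ satisfy:
\begin{equation}\label{eq:dual}
\max\{J_*,\tJ_*\}>\gamma\big[\tK_*+(J_*-\tJ_*)^+\big].
\end{equation}
\end{lemma}
\begin{proof}
For $\theta\in I:=[0,1-1/\gamma]$, the pair $(\gamma(1-\theta),\theta)$ belongs to $[1,\infty)\times[0,1)$ and is not admissible. So (\ref{eq:local}) fails for some $L\in\cC$ and some positive scalars, and it still fails if a small multiple of $L_0$ is added to $L$. This gives a configuration $\omega$ with:
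\begin{equation*}
h_\omega(\theta):=\tJ(\omega)-\gamma(1-\theta)\tK(\omega)-\theta J(\omega)>0.
\end{equation*}
Since $J,\tK\geq0$, it has $\tJ(\omega)>0$. By compactness, finitely many such configurations satisfy $\max_jh_{\omega_j}>0$ on $I$. The functions $h_{\omega_j}$ are affine, so by the minimax theorem some convex combination $\sum_j\tau_jh_{\omega_j}$ is positive on all of $I$. We discard the terms with $\tau_j=0$. At the two endpoints of $I$ we obtain:
\begin{equation*}
\tJ_*>\gamma\tK_*\qquad\text{and}\qquad J_*>\gamma\big(\tK_*+J_*-\tJ_*\big).
\end{equation*}
The first inequality is (\ref{eq:dual}) when $\tJ_*\geq J_*$, and the second is (\ref{eq:dual}) when $\tJ_*<J_*$.
\end{proof}

For use in the appendix, the next statement includes $\nu=0$. The definitions and Lemma \ref{lem:verif} make sense in that case too.

\begin{proposition}\label{prop:lower}
Suppose Assumption \ref{assumption} holds and $1<\gamma<\Gamma(\cC)$. There are $T>0$ and $\nu_0>0$ with the following property. For each $\nu\in[0,\nu_0]$, there is a game of class $\cC$ with horizon $T$ and terminal cost $G=g(x)$, an equilibrium $(m,v)$ with a value function $u\geq0$, and a flow $(\tm,\tv)$, such that:
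\begin{equation*}
SC(m,v)>\gamma\,SC(\tm,\tv).
\end{equation*}
The weights, $V$, $g$, $u$ and both flows are smooth functions of $(t,x_1)$, and both velocities are parallel to $e_1$. If $\ell_0$ and $\pi_0$ are smooth on $(0,\infty)\times\RR^d$, then $V$, $g$ and the weight of $L_0$ can be taken strictly positive.
\end{proposition}

\begin{proof}
We write $x$ for $x_1$ and identify velocities with their first components. We work on a large circle and rescale at the end.

\medskip\noindent\textbf{Step 1: the front.}
Take $\omega_j$ and $\tau_j$ from Lemma \ref{lem:dual}, and let $N$ be large. Configurations form a convex set, so we can choose a smooth path:
\begin{equation*}
\omega(t)=\big(L^t,m(t),v(t),\tm(t),\tv(t)\big),\qquad L^t=\sum_ik_i(t)L_i,\qquad 0\leq t\leq T,
\end{equation*}
which starts with $\tm(0)=m(0)$ and then rests at each $\omega_j$ in turn for a time $N\tau_j$. The initial portion and the transitions each last one unit of time and do not depend on $N$. We write $s(t)$, $J(t)$, $\tJ(t)$ and $\tK(t)$ for the quantities (\ref{eq:front}) along the path. As $N\to\infty$:
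\begin{equation}\label{eq:totals}
\int_0^TJ\,dt=NJ_*+O(1),\qquad\int_0^T\tJ\,dt=N\tJ_*+O(1),\qquad\int_0^T\tK\,dt=N\tK_*+O(1).
\end{equation}
Both $J$ and $\tJ$ are non-negative during the rests. Hence there is a constant $C>0$, independent of $N$, such that $\int_0^tJ$ and $\int_0^t\tJ$ lie in $[-C,\,N\max\{J_*,\tJ_*\}+C]$ for all $t$. Set:
\begin{equation*}
M_-:=N\max\{J_*,\tJ_*\}+C+1,\qquad M_+:=C+1.
\end{equation*}
Let $x_*(t)$ be a primitive of $s(t)$. We choose $x_*(0)$ and $R$ so that $3\leq x_*(t)\leq R-3$ on $[0,T]$.

\medskip\noindent\textbf{Step 2: the two flows.}
Let $\psi$ be a smooth function with values in $[0,1]$, supported in $(-1,1)$, with $\psi(0)=1$. Let $\beta$ be a smooth probability density supported in $(1,2)$. For $\eta\in(0,1)$ and $x\in[0,R]$, put:
\begin{equation*}
\rho(t,x):=\eta+(m(t)-\eta)\,\psi\Big(\frac{x-x_*(t)}{\eta}\Big)+A_-(t)\beta(x)+A_+(t)\beta(R-x),
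\end{equation*}
where the smooth functions $A_\pm$ are determined by:
\begin{equation}\label{eq:masses}
\int_0^{x_*(t)}\rho\,dx=M_--\int_0^tJ,\qquad\int_{x_*(t)}^R\rho\,dx=M_++\int_0^tJ.
\end{equation}
Define $\trho$ in the same way from $\tm$ and $\tJ$. In both cases the right sides of (\ref{eq:masses}) are at least $1$. We fix $\eta$ so small that all the coefficients $A_\pm$ are positive. Then $\rho,\trho>0$, and $\rho(0,\cdot)=\trho(0,\cdot)=:m_0$.

Let $w:=-\int_0^x\partial_t\rho$ and $\tw:=-\int_0^x\partial_t\trho$. These fluxes vanish near $x=0$ and $x=R$, because the densities equal $\eta$ there and the total masses are constant. Differentiating the first identity in (\ref{eq:masses}) gives $m(t)s(t)-w(t,x_*(t))=-J(t)$, and similarly for $\tw$. By (\ref{eq:front}):
\begin{equation}\label{eq:trace}
\Big(\rho,\frac w\rho,\trho,\frac{\tw}{\trho}\Big)(t,x_*(t))=\big(m(t),v(t),\tm(t),\tv(t)\big).
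\end{equation}
Extend the densities evenly and the fluxes oddly to the circle $\RR/2R\mathbb Z$, and set:
\begin{equation*}
\phi^\nu:=\frac{w+\nu\,\partial_x\rho}{\rho},\qquad\tilde\phi^\nu:=\frac{\tw+\nu\,\partial_x\trho}{\trho}.
\end{equation*}
For every $\nu\geq0$, the pairs $(\rho,\phi^\nu)$ and $(\trho,\tilde\phi^\nu)$ are smooth solutions of (\ref{eq:FP}).

\medskip\noindent\textbf{Step 3: the game.}
By (\ref{eq:trace}), we have $\phi^0>0$ on a compact neighborhood $\mathcal U$ of the graph of $x_*$ in $[0,T]\times(0,R)$. For small $\nu$ we also have $\phi^\nu>0$ on $\mathcal U$. With $\ell^t$ and $\pi^t$ the profiles of $L^t$, define on $\mathcal U$ the smooth field:
\begin{equation*}
S^\nu:=\phi^\nu-\frac{\ell^t(\rho,\phi^\nu)}{\pi^t(\rho,\phi^\nu)}.
\end{equation*}
By (\ref{eq:front}) and (\ref{eq:trace}), $x_*$ is an integral curve of $S^0$. For small $\delta>0$, the integral curves of $S^0$ issued from $[x_*(0)-2\delta,x_*(0)+2\delta]$ remain within $O(\delta)$ of $x_*$ up to time $T$, and hence inside $\mathcal U$.

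Let $U$ be smooth and non-increasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. In the strip filled by these curves, solve:
\begin{equation*}
\partial_tu^\delta+S^0\partial_xu^\delta=0,\qquad u^\delta(0,x)=U\Big(\frac{x-x_*(0)}{\delta}\Big).
\end{equation*}
Extend $u^\delta$ by $1$ to the left of the strip and by $0$ to its right, and then evenly to the circle. The result is smooth. For each $t$, the function $-\partial_xu^\delta(t,\cdot)$ is a probability density on $[0,R]$, supported within $O(\delta)$ of $x_*(t)$.

In the strip, define:
\begin{equation*}
c:=\frac{-\partial_xu^\delta}{\pi^t(\rho,\phi^\nu)}\geq0.
\end{equation*}
Extend $c$ by zero to $[0,R]$ and then evenly. We take the weights $c_i(t,x):=k_i(t)c(t,x)$, which are smooth. By construction and isotropy, $u^\delta$ satisfies the first identity in (\ref{eq:HJB}) for the flow $(\rho,\phi^\nu)$. The defect in the second identity is:
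\begin{equation*}
V^\sharp:=-\partial_tu^\delta-\nu\,\partial_x^2u^\delta-\phi^\nu\partial_xu^\delta-c\,\ell^t(\rho,\phi^\nu).
\end{equation*}
This function is even. On $[0,R]$ it vanishes outside the strip, and in the strip it equals $(S^0-S^\nu)\partial_xu^\delta-\nu\,\partial_x^2u^\delta$. So $\epsilon_\nu:=\|V^\sharp\|_\infty$ tends to $0$ as $\nu\to0$ with $\delta$ fixed. Set:
\begin{equation*}
V:=V^\sharp+\epsilon_\nu\geq0,\qquad g:=u^\delta(T,\cdot)\geq0,\qquad u:=u^\delta+\epsilon_\nu(T-t)\geq0.
\end{equation*}
Then (\ref{eq:HJB}) holds, and $(\rho,\phi^\nu)$ is an equilibrium.

\medskip\noindent\textbf{Step 4: the costs.}
Let $\nu\to0$ and then $\delta\to0$. By Lemma \ref{lem:verif} and (\ref{eq:masses}):
\begin{equation*}
\tfrac12SC(\rho,\phi^\nu)=\int_0^Ru(0,x)m_0(x)\,dx\longrightarrow M_-=N\max\{J_*,\tJ_*\}+O(1).
\end{equation*}
For the second flow, (\ref{eq:trace}), (\ref{eq:masses}) and (\ref{eq:totals}) give:
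\begin{align*}
\tfrac12SC(\trho,\tilde\phi^\nu)
&=\int_0^T\!\!\int_0^R\Big[-\partial_xu^\delta\,\frac{\trho\,\ell^t(\trho,\tilde\phi^\nu)}{\pi^t(\rho,\phi^\nu)}+V\trho\Big]dx\,dt+\int_0^Rg\,\trho(T,\cdot)\,dx\\
&\longrightarrow\int_0^T\tK\,dt+M_--\int_0^T\tJ\,dt=N\big[\tK_*+(J_*-\tJ_*)^+\big]+O(1).
\end{align*}
By (\ref{eq:dual}), we can fix $N$, then $\delta$, and then $\nu_0$, so that $SC(\rho,\phi^\nu)>\gamma\,SC(\trho,\tilde\phi^\nu)$ for all $\nu\in[0,\nu_0]$.

\medskip\noindent\textbf{Step 5: positivity and rescaling.}
Suppose that $\ell_0$ and $\pi_0$ are smooth on $(0,\infty)\times\RR^d$. The function $u^1:=-\int_0^xe_1\cdot\pi_0(\rho,\phi^\nu e_1)$ is smooth, and it is periodic because the integrand is odd. Add $\epsilon$ to the weight of $L_0$, replace $u$ by $u+\epsilon u^1+C'\epsilon(1+T-t)$, and redefine $V$ and $g$ by (\ref{eq:HJB}). For a large constant $C'$, the new $u$, $V$ and $g$ are strictly positive. Both social costs change by $O(\epsilon)$, so the strict inequality persists for small $\epsilon$.

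Finally, evaluate all functions at $(2Rt,2Rx)$, and divide $T$, $\nu$, $u$ and $g$ by $2R$. This preserves (\ref{eq:FP}), (\ref{eq:HJB}) and the ratio of the costs, and it places the game on the unit torus.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{assumption}, in every dimension $d\geq1$:
\begin{equation*}
PoA(\cC)=\Gamma(\cC).
\end{equation*}
This value depends only on the profiles $\ell$ and $\pi$ of the members of $\cC$. It is approached by smooth equilibria of games whose data depend on time and on one space variable.
\end{theorem}
\begin{proof}
Combine Propositions \ref{prop:upper} and \ref{prop:lower} with the observation following Assumption \ref{assumption}.
\end{proof}

\subsection{\textbf{Theoretical Results for Congestion Models}}
Theorem \ref{thm:main} reduces each model to a calculus problem. For a power Lagrangian with $a\leq q-1$ and $\lambda<q$, or with $a=q-1$ and $\lambda=q$, define:
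\begin{equation}\label{eq:E}
E:=\Big(\frac{1+a}{\lambda}\Big)^{1+a}\Big(\frac{q-1-a}{q-\lambda}\Big)^{q-1-a},
\end{equation}
where the second factor is $1$ if $a=q-1$. In all other cases, set $E:=\infty$.

\begin{theorem}\label{thm:power}
Let $L$ be a power Lagrangian with parameters $(a,q,\lambda)$. Then $E\geq1$, and in every dimension:
\begin{equation}\label{eq:power}
PoA(\{L\})=
\begin{cases}
E&\text{if }E\geq1+a,\\[4pt]
\displaystyle\Big[1-\frac{a}{1+a}\Big(\frac{E}{1+a}\Big)^{1/a}\Big]^{-1}&\text{if }E<1+a.
\end{cases}
\end{equation}
The worst case over the games of class $\{L\}$ is the same if $T>0$ and $\sigma>0$ are prescribed and $\int m_0=1$.
\end{theorem}

\begin{proof}
Let $\kappa:=q/\lambda$. The profiles are $\ell=Q(e_1,e_1)m^av^q$ and $\pi=\kappa\ell/v$, so Assumption \ref{assumption} holds. In the variables $\varrho=\tm/m$ and $\zeta=\tv/v$, inequality (\ref{eq:local}) reads:
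\begin{equation}\label{eq:reduced}
\varrho\,(1-\kappa+\kappa\zeta)\leq\Lambda\varrho^{1+a}\zeta^q+\theta,\qquad\forall\,\varrho,\zeta>0.
\end{equation}
We claim that:
\begin{equation*}
\sup_{\zeta>0}\ \zeta^{-q}\big[(1-\kappa+\kappa\zeta)^+\big]^{1+a}=E.
\end{equation*}
If $1+a>q$, the supremum is infinite, as we see by letting $\zeta\to\infty$. If $\kappa<1$, or if $\kappa=1$ and $1+a<q$, it is infinite, as we see by letting $\zeta\to0$. If $1+a=q$ and $\kappa\geq1$, it equals $\kappa^q$. In the remaining case it is attained at $\zeta=(q-\lambda)/(q-1-a)$, where $1-\kappa+\kappa\zeta=(1+a)\zeta/\lambda$. This gives (\ref{eq:E}) and proves the claim. The choice $\zeta=1$ shows that $E\geq1$.

Taking the left side of (\ref{eq:reduced}) as a new variable $j$, we see that $(\Lambda,\theta)$ is admissible if and only if:
\begin{equation}\label{eq:j}
j\leq\frac{\Lambda}{E}\,j^{1+a}+\theta,\qquad\forall\,j>0.
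\end{equation}
No pair is admissible if $E=\infty$. If $E<\infty$ and $a=0$, the condition is $\Lambda\geq E$, so $\Gamma=E$. Suppose now that $E<\infty$ and $a>0$, and set:
\begin{equation*}
j_*:=\min\Big\{1,\Big(\frac{E}{1+a}\Big)^{1/a}\Big\}.
\end{equation*}
Since $\Lambda\geq1$ and $j_*\leq1$, every admissible pair satisfies $\Lambda(1-j_*+j_*^{1+a}/E)\geq1-\theta$. Hence $\Gamma\geq(1-j_*+j_*^{1+a}/E)^{-1}$, which is the right side of (\ref{eq:power}). Conversely, the pair:
\begin{equation*}
\Lambda=\frac{E}{(1+a)j_*^a}\geq1,\qquad\theta=\frac{aj_*}{1+a}<1,
\end{equation*}
satisfies (\ref{eq:j}), because $j\mapsto j^{1+a}$ lies above its tangent at $j_*$. For this pair $\Lambda/(1-\theta)$ equals the right side of (\ref{eq:power}). Theorem \ref{thm:main} now gives the formula.

It remains to prescribe $T$, $\sigma$ and the mass. For $\tau,M>0$, consider the transformation:
\begin{equation}\label{eq:scaling}
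(m,v,c,V,u)\longmapsto\big(m/M,\ v/\tau,\ M^a\tau^{q-1}c,\ V/\tau,\ u\big)(t/\tau,x),
\end{equation}
with $g$ unchanged. It multiplies the horizon by $\tau$, divides $\nu$ by $\tau$, and divides the mass and all costs by $M$. In Proposition \ref{prop:lower} the viscosity is arbitrarily small and the horizon is fixed. So (\ref{eq:scaling}) yields an example with unit mass, the prescribed $\sigma$, and a horizon $T_1\leq T$.

Continue both flows with zero velocity on $[T_1,T]$. Let $h(t)$ be smooth and non-increasing, equal to $1$ for $t\leq T_1-\epsilon$ and to $0$ for $t\geq T_1$. Replace $(u,c,V,g)$ by $(hu,\ hc,\ hV-h'u,\ 0)$. The new data are non-negative because $u\geq0$, and (\ref{eq:HJB}) holds on $[0,T]$. The equilibrium cost is unchanged, and the cost of the second flow tends to its previous value as $\epsilon\to0$.
\end{proof}

\begin{remark}
The two regimes in (\ref{eq:power}) correspond to different plans. In a nearly extremal configuration, $\tJ/J=j_*$. If $E<1+a$, the planner keeps a fraction $1-j_*$ of the players behind the front and lets them pay the terminal cost, as in Pigou's two-link network. If $1+a\leq E<\infty$, the planner sends across the same mass as the equilibrium. The whole gain then comes from exchanging density for speed.
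\end{remark}

\begin{corollary}\label{cor:lions}
Let $L=(\mu+m)^a|z|^q$ with $\mu\geq0$, $a>0$ and $q>1$. Then $PoA(\{L\})$ is given by (\ref{eq:power}) with $\lambda=1$. It is finite if and only if $a\leq q-1$, and it equals $q^q$ for $a=q-1$. For $q=2$ it is given by (\ref{eq:headline}).
\end{corollary}
\begin{proof}
Here (\ref{eq:local}) is (\ref{eq:reduced}) with $\kappa=q$, and with a factor $\varrho^a$ replaced by $\big((\mu+\tm)/(\mu+m)\big)^a$. This quantity is at least $\min\{1,\varrho^a\}$, and it tends to $\varrho^a$ as $m\to\infty$ with $\varrho$ fixed. With the factor $1$ the inequality always holds, since $1-q+q\zeta\leq\zeta^q$. So the admissible pairs do not depend on $\mu$, and Theorems \ref{thm:main} and \ref{thm:power} apply.

For $q=2$ we have $E=(1+a)^{1+a}(1-a)^{1-a}$. Thus $E\geq1+a$ exactly when $a\ln(1+a)+(1-a)\ln(1-a)\geq0$. This function of $a$ is strictly convex on $[0,1]$, vanishes at $0$ with slope $-1$, and equals $\ln2$ at $1$. It therefore changes sign once, at $a_*$.
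\end{proof}

\begin{remark}
The Hamiltonian $|p|^\beta/(\mu+m)^\alpha$ of \cite{AP} corresponds to $q=\beta/(\beta-1)$ and $a=\alpha/(\beta-1)$. Its worst case price of anarchy is thus finite exactly when $\alpha\leq1$. For $\mu=0$, this is the range in which the planner's problem is convex in the density and the flux, a property exploited in \cite{AL16}. It differs from the uniqueness condition $\alpha\leq4(\beta-1)/\beta$ of Lions.
\end{remark}

For a general congestion function $k$, the equilibrium flux produced by a given gradient of the value function is proportional to $m/k(m)$. The price of anarchy is governed by how much this quantity can drop when the density increases.

\begin{corollary}
Let $L=k(m)|z|^2$, where $k$ is smooth, positive and non-decreasing on $(0,\infty)$. Then:
\begin{equation*}
D\leq PoA(\{L\})\leq4D,\qquad\text{where}\quad D:=\sup_{0<\tm\leq m}\frac{\tm/k(\tm)}{m/k(m)}\in[1,\infty].
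\end{equation*}
In particular, $PoA(\{L\})\leq4$ if $k$ is also concave.
\end{corollary}
\begin{proof}
After optimizing over $\tv$, inequality (\ref{eq:local}) becomes:
\begin{equation*}
\frac{\tm/k(\tm)}{m/k(m)}\leq\Lambda\Big(\frac{\tm}{m}+\theta\Big).
\end{equation*}
Any admissible pair therefore satisfies $D\leq\Lambda(1+\theta)\leq\Lambda/(1-\theta)$. The left side is at most $D$ for $\tm\leq m$ and at most $\tm/m$ for $\tm\geq m$. So $(2D,1/2)$ is admissible when $D<\infty$. If $k$ is concave, then $k(m)/m$ is non-increasing and $D=1$.
\end{proof}

Additive crowding costs can be included as well.

\begin{corollary}
Let $p>0$. Then $PoA(\{|z|^2,m^p\})=\big[1-p(1+p)^{-(1+p)/p}\big]^{-1}$. For $0<a\leq1$, the value $PoA(\{m^a|z|^2,m^p\})$ is the infimum of $\Lambda/(1-\theta(\Lambda))$ over all $\Lambda\geq1$ with $\theta(\Lambda)<1$, where:
\begin{equation*}
\theta(\Lambda):=\max\Big\{a\Big(\frac{(1-a)^{1-a}}{\Lambda}\Big)^{1/a},\ \frac{p}{1+p}\big((1+p)\Lambda\big)^{-1/p}\Big\}.
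\end{equation*}
For $a=p=1$, the two values are $4/3$ and $4$.
\end{corollary}
\begin{proof}
Every pair is admissible for $|z|^2$. For $m^p$, inequality (\ref{eq:local}) is (\ref{eq:j}) with $E=1$ and exponent $1+p$. Given $\Lambda$, the smallest $\theta$ satisfying (\ref{eq:j}) is $\frac{a}{1+a}\big(\frac{E}{(1+a)\Lambda}\big)^{1/a}$. The result follows from Theorem \ref{thm:main} and the optimization carried out after (\ref{eq:j}).
\end{proof}

For the separable class $\{|z|^2,m^p\}$, the upper bound is the classical routing argument, and the constant is that of \cite{R03}.

The games of Proposition \ref{prop:lower} use a rapidly varying weight. In dimension at least two, the state cost $V$ can produce the same effect by confining the crowd to narrow lanes.

\begin{theorem}\label{thm:constant}
Let $d\geq2$, and let $L$ be a power Lagrangian with $q=2$, $0<\lambda<2$, $a>0$ and $a\neq1$. Consider only the games with $T=1$, running cost $L(z,m,v)+V(t,x)$ and terminal cost $g(x)$, where $V$ and $g$ are smooth and positive, $m_0$ is a smooth positive probability density, and $\sigma>0$ is arbitrary. The supremum of their prices of anarchy is still given by (\ref{eq:power}), and it is approached by smooth equilibria.
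\end{theorem}

The proof is given in Appendix \ref{app:lanes}.

\subsection{\textbf{Numerical Values}}
Table \ref{table} evaluates (\ref{eq:power}) for $q=2$. Without congestion, the worst case is $1/(\lambda(2-\lambda))$ for $0<\lambda<2$, and it is infinite for $\lambda\geq2$. When $\lambda<1$, the players undervalue speed, and congestion aggravates the loss. The last row shows that for $\lambda>1$ the two interactions can partly offset each other, so that some congestion lowers the worst case.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
 & $a=0$ & $a=1/4$ & $a=1/2$ & $a=3/4$ & $a=1$ & $a>1$\\ \hline
$\lambda=1/2$ & $4/3$ & $1.869$ & $3$ & $5.722$ & $16$ & $\infty$\\
$\lambda=1$ & $1$ & $1.118$ & $4/3$ & $1.883$ & $4$ & $\infty$\\
$\lambda=3/2$ & $4/3$ & $1.125$ & $1.174$ & $1.301$ & $1.8$ & $\infty$
\end{tabular}
\caption{Worst case price of anarchy for power Lagrangians with $q=2$.}
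\label{table}
\end{table}

\section{\textbf{Conclusion}}\label{sec:conclusion}
For classes of local interactions satisfying Assumption \ref{assumption}, the worst case price of anarchy of a mean field game is the best constant in the pointwise inequality (\ref{eq:local}). For power Lagrangians it is the explicit function (\ref{eq:power}) of the congestion exponent, the growth exponent and the parameter $\lambda$. In the localized linear quadratic example, $\lambda$ is given by (\ref{eq:lambda}).

Our results concern one population with local interactions, so they do not contain the nonlocal model of \cite{CGT}. Two questions remain open within our setting. The extremal games have time-dependent costs, and we do not know the exact worst case for time-independent ones. We also do not know the exact worst case with a constant weight when $d=1$ or $a=1$. The upper bounds apply in both situations.

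\begin{appendices}

\section{\textbf{Worst Case Games with a Constant Weight}}\label{app:lanes}
We prove Theorem \ref{thm:constant}. Only the lower bound is needed. It suffices to treat $d=2$, since the examples can be taken independent of further coordinates. Multiplying all costs by a constant, we may suppose that:
\begin{equation*}
\ell(m,v)=\tfrac12m^a|v|^2,\qquad\pi(m,v)=m^av/\lambda.
\end{equation*}
Put $H:=\lambda-\lambda^2/2>0$. For a positive weight $c$, conditions (\ref{eq:HJB}) read:
\begin{equation}\label{eq:quad}
mv=-\frac{\lambda m^{1-a}}{c}\nabla u,\qquad V=-\partial_tu-\nu\Delta u+\frac{H|\nabla u|^2}{c\,m^a},\qquad g=u(T,\cdot).
\end{equation}
We denote the coordinates by $(x,y)$ and use a fast variable $\xi=ny\in\TT$, where $n$ is a large integer. In all limits below, first $\nu\to0$ and then $n\to\infty$.

\begin{lemma}\label{lem:lanes}
Let $\trho>0$ and $\tw$ be smooth on $[0,T]\times\TT$, with $\partial_t\trho+\partial_x\tw=0$. Let $\chi(t,x,\xi)>0$ be smooth with $\int\chi\,d\xi=1$, and put $c:=\big(\int\chi^{1-a}d\xi\big)^{-1}$. Then $\tm(t,x,y):=\trho(t,x)\chi(t,x,ny)$ solves (\ref{eq:FP}), from its own initial value, for a smooth velocity $\tv$ such that:
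\begin{equation*}
\iint\tfrac12\tm^{1+a}|\tv|^2\longrightarrow\int_0^T\!\!\int_\TT\tfrac12c\,\trho^{a-1}\tw^2\,dx\,dt.
\end{equation*}
\end{lemma}
\begin{proof}
The function $\partial_t(\trho\chi)+\partial_x(\tw c\chi^{1-a})$ has mean zero in $\xi$. It therefore equals $-\partial_\xi B$ for a smooth periodic function $B$. Define $\tv$ by:
\begin{equation*}
\tm\tv=\big(\tw c\chi^{1-a},\ B/n\big)(t,x,ny)+\nu\nabla\tm.
\end{equation*}
Then (\ref{eq:FP}) holds. Up to a uniformly vanishing error, $\tm^{a-1}|\tm\tv|^2$ equals $\trho^{a-1}\tw^2c^2\chi^{1-a}$. The mean of the latter in $\xi$ is $c\trho^{a-1}\tw^2$.
\end{proof}

\subsection*{\textbf{The Case $0<a<1$}}
Fix $1<\gamma<\Gamma(\{L\})$. Proposition \ref{prop:lower} with $\nu=0$ provides smooth positive functions $c$, $V$ and $g$ of one space variable, a value function $u$, and two flows whose costs have a ratio larger than $\gamma$. Denote their densities by $\rho,\trho$ and their fluxes by $w,\tw$. By (\ref{eq:scaling}) we may take $T=1$ and unit mass. Multiplying $u$, $c$, $V$ and $g$ by a constant, we may also suppose that $c\geq2$.

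\medskip\noindent\textbf{Step 1: the lanes.}
For $\epsilon>0$, we construct a smooth function $\chi(t,x,\xi)>0$ such that:
\begin{equation}\label{eq:chi}
\int\chi\,d\xi=1,\qquad\int\chi^{1-a}d\xi=\frac1c,\qquad\chi\leq(1+\epsilon)c^{1/a}.
\end{equation}
Let $\psi\leq1+\epsilon$ be a smooth probability density supported in $(-\frac12,\frac12)$. Put $\chi_0:=c^{1/a}\psi(c^{1/a}\xi)$ for $|\xi|\leq\frac12$, and extend it periodically. By the strict Jensen inequality, $\int\chi_0^{1-a}d\xi=c^{-1}\int\psi^{1-a}<1/c$.

The function $b\mapsto\int(1-b+b\chi_0)^{1-a}d\xi$ is continuous on $[0,1]$ and smooth on $[0,1)$. It has value $1$ and derivative $0$ at $b=0$, and its second derivative is negative. So it equals $1/c$ at a unique $b(t,x)\in(0,1)$, which is smooth by the implicit function theorem. Then $\chi:=1-b+b\chi_0$ satisfies (\ref{eq:chi}).

Using (\ref{eq:quad}) for the one-dimensional game, define:
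\begin{equation*}
\cV(t,x,\xi):=-\partial_tu+\frac{H(\partial_xu)^2}{(\rho\chi)^a}=V+\frac{H(\partial_xu)^2}{\rho^a}\Big(\chi^{-a}-\frac1c\Big).
\end{equation*}
By (\ref{eq:chi}), we have $\int\chi\cV\,d\xi=V$ and $\cV\geq V-C\epsilon$, with $C$ independent of $\epsilon$. We fix $\epsilon$ so that $\cV>0$.

\medskip\noindent\textbf{Step 2: the equilibrium.}
Let $m(t,x,y):=\rho(t,x)\chi(t,x,ny)$. We look for a function $u^n(t,x,y)=u(t,x)+Z(t,x,ny)$ such that:
\begin{equation}\label{eq:elliptic}
\lambda\Div(m^{1-a}\nabla u^n)=\partial_tm-\nu\Delta m.
\end{equation}
Put $A:=\lambda(\rho\chi)^{1-a}$. By (\ref{eq:chi}) and (\ref{eq:quad}), the mean in $\xi$ of $\partial_t(\rho\chi)-\partial_x(A\,\partial_xu)$ is $\partial_t\rho+\partial_xw=0$. So this function equals $\partial_\xi B$ for a smooth periodic $B$. Equation (\ref{eq:elliptic}) becomes:
\begin{equation*}
\partial_x(A\,\partial_xZ)+n^2\partial_\xi(A\,\partial_\xi Z)=\partial_\xi B-\nu(\partial_x^2+n^2\partial_\xi^2)(\rho\chi).
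\end{equation*}
For each $t$, this is an elliptic equation on $\TT^2$ whose right side has mean zero. It has a unique solution with mean zero, which is smooth in $(t,x,\xi)$ and affine in $\nu$. Since $\nu\to0$ first, it is enough to estimate $Z$ for $\nu=0$.

Write $|Y|_n^2:=\int_{\TT^2}\big[(\partial_xY)^2+n^2(\partial_\xi Y)^2\big]$. For a multi-index $k$ in $(t,x,\xi)$, apply $\partial^k$ to the equation and test it against $\partial^kZ$. The functions $A>0$ and $B$ do not depend on $n$, so:
\begin{equation*}
(\min A)\,|\partial^kZ|_n\leq\frac1n\|\partial^kB\|_{L^2}+C_k\sum_{k'<k}|\partial^{k'}Z|_n.
\end{equation*}
By induction, $|\partial^kZ|_n=O(1/n)$ for every $k$, uniformly in $t$. The Poincar\'e and Sobolev inequalities then show that $Z$, $\partial_tZ$, $\partial_xZ$ and $n\,\partial_\xi Z$ are uniformly $O(1/n)$. Consequently $u^n\to u$, $\partial_tu^n\to\partial_tu$ and $\nabla u^n\to(\partial_xu,0)$ uniformly.

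Define $v$, $V^n$ and $g^n$ from $u^n$ and $m$ by (\ref{eq:quad}), with weight $1$. Then $V^n-\cV(t,x,ny)\to0$ and $g^n\to g$ uniformly, so $V^n$ and $g^n$ are eventually positive. By (\ref{eq:elliptic}) and Lemma \ref{lem:verif}, $(m,v)$ is an equilibrium of this game. Its cost $\int u^n(0,\cdot)\,m(0,\cdot)$ converges to $\int u(0,\cdot)\,\rho(0,\cdot)$, the cost of the one-dimensional equilibrium.

\medskip\noindent\textbf{Step 3: the planner.}
Apply Lemma \ref{lem:lanes} to $(\trho,\tw)$ with the same $\chi$. The resulting flow has the same initial density as $m$. Since $\int\chi\cV\,d\xi=V$, its social cost converges to:
\begin{equation*}
\int_0^1\!\!\int_\TT\Big[\tfrac12c\,\trho^{a-1}\tw^2+V\trho\Big]dx\,dt+\int_\TT g\,\trho(1,\cdot)\,dx.
\end{equation*}
This is the cost of the second one-dimensional flow. Hence the ratio of the two costs eventually exceeds $\gamma$.

\subsection*{\textbf{The Case $a>1$}}
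Fix a smooth, positive, even probability density $\rho_1\not\equiv1$ on $\TT$, and let $\rho:=1-t+t\rho_1$ for $t\in[0,1]$. Its flux $w:=-\int_0^x\partial_t\rho$ is odd and not identically zero. Define:
\begin{equation*}
u^\nu:=-\frac1\lambda\int_0^x\rho^{a-1}(w+\nu\,\partial_x\rho)+h(t),
\end{equation*}
where the smooth function $h$ is chosen below. The integrand is odd, so $u^\nu$ is periodic. Define the velocity, $V^\nu$ and $g^\nu$ by (\ref{eq:quad}), with density $\rho$ and weight $1$. Then $(V^\nu,g^\nu)\to(V^0,g^0)$ uniformly as $\nu\to0$.

Given $\epsilon>0$, choose $h'$ and $h(1)$ so that $\min_xV^0(t,x)\in(0,\epsilon)$ for all $t$, and $\min g^0\in(0,\epsilon)$. For small $\nu$ the data are positive, and $\rho$ is the density of an equilibrium. Its cost is at least $\frac12\iint\rho^{a-1}(w+\nu\,\partial_x\rho)^2$, which converges to a constant $K_0>0$ independent of $\epsilon$.

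Next, choose smooth positive probability densities $\trho(t,\cdot)$ on $\TT$, depending smoothly on $t$, with $\trho(0,\cdot)=1$ and:
\begin{equation*}
\int_0^1\!\!\int_\TT\trho\,V^0\,dx\,dt+\int_\TT\trho(1,\cdot)\,g^0\,dx<3\epsilon.
\end{equation*}
For instance, take $\trho$ proportional to $e^{-KV^0}$ with $K$ large. Then interpolate on two short time intervals, to the uniform density at $t=0$ and to the density proportional to $e^{-Kg^0}$ at $t=1$. Let $\tw:=-\int_0^x\partial_t\trho$.

For small $\delta>0$, choose a smooth $\chi(t,\xi)>0$ with mean one in $\xi$, such that $\chi(0,\cdot)=1$ and $\chi(t,\cdot)\leq\delta$ on half of the circle for $t\geq\delta$. Because $a>1$, the function $c=\big(\int\chi^{1-a}d\xi\big)^{-1}$ satisfies $c\leq1$ by Jensen's inequality, and $c\leq2\delta^{a-1}$ for $t\geq\delta$. We fix $\delta$ so that the limit in Lemma \ref{lem:lanes} is less than $\epsilon$.

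For $n$ large and then $\nu$ small, that lemma provides a flow which starts from the uniform density and has social cost less than $4\epsilon$. The price of anarchy is then at least $K_0/(8\epsilon)$. Since $\epsilon$ is arbitrary, the supremum is infinite. \qed

\end{appendices}

\end{document}
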